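# AN EXACT MEMORY THRESHOLD FOR ACCELERATING PROJECTION METHODS WITH NONNEGATIVE COEFFICIENTS FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the multiple-sets split feasibility problem with $n$ constraints, we study methods that subtract from the current iterate a nonnegative combination of the $d$ latest projection residuals, each evaluated at an iterate. If $d\le n-2$, then the worst-case constraint violation after $N$ residuals has order $N^{-1/2}$, as for plain cyclic projections. This holds even if the coefficients are unbounded and are chosen, along with the order of the constraints, with full knowledge of the problem. The threshold is exact: for $d\ge n-1$, a known theorem on silver step sizes gives $O(N^{-0.63})$. In particular, with three or more sets used one at a time, no nonnegative relaxation or alternated inertial parameters improve the worst-case order. The lower bound is obtained in $\mathbf R^n$ and rests on Helly's theorem.

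**Keywords.** Alternated inertia; Helly's theorem; Lower bound; Multiple-sets split feasibility problem; Relaxation.

## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset\mathscr H_1$ and $Q_j\subset\mathscr H_2$ be nonempty closed convex sets. The Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1] is to

$$\text{find } x^*\in\bigcap_{i=1}^tC_i\ \text{ such that }\ Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

We write $n=t+r$, where $t\ge1$ and $r\ge0$. The case $r=0$ is the convex feasibility problem.

For $t=r=1$, the basic methods are Byrne's CQ algorithm [2] and Yang's half-space relaxation of it [3]. When there are many sets, one usually visits them singly or in blocks; see Xu [4]. Such methods can be slow, and it is common to add over-relaxation, extrapolation [5], inertia [6], or alternated inertia [7, 8]. In 2022, Zhang and Li [9] considered

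$$\omega^k=\begin{cases}x^k,&k\text{ even},\\ x^k+\theta_k(x^k-x^{k-1}),&k\text{ odd},\end{cases}\qquad
\begin{cases}\bar x^k=P_{C^k_{[k]}}(\omega^k-\alpha_k\nabla f_k(\omega^k)),\\ x^{k+1}=P_{C^k_{[k]}}(\omega^k-\alpha_k\nabla f_k(\bar x^k)).\end{cases} \tag{1.2}$$

Here $[k]$ runs cyclically through $1,\dots,t$, and $C_i^k$ is obtained by linearizing $C_i=\{c_i\le0\}$ at $x^k$. The function $f_k(x)$ is a weighted sum of squared distances from $Ax$ to the linearized sets $Q_j^k$, and $\alpha_k$ is an Armijo step. They proved weak convergence and observed that the inertial term saves iterations.

Can parameters of this kind improve the *order* of convergence? After $N$ projections, the best iterate of the plain cyclic method violates the constraints by $O(N^{-1/2})$. Nesterov's method [10], applied to the sum of the squared distances, gives $O(N^{-1})$. For two sets, relaxation alone already helps. Fält and Giselsson [11] obtained a square-root speedup for two subspaces. Bok and Altschuler [13] extended the silver step sizes of Altschuler and Parrilo [12] to the projected gradient method. For any two intersecting closed convex sets, this gives $O(N^{-0.63})$ for the iteration

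$$x^{k+1}=P_{C_1}\big(x^k-h_k(x^k-P_{C_2}x^k)\big),$$

which is the method of alternating projections with unbounded alternated inertia. One might expect a similar gain for any number of sets.

In this paper, we show that the gain disappears at three sets, and we determine what is needed to recover it. We consider all recursions

$$x^{k+1}=x^k-\sum_{l=0}^ka_{kl}\,g^l,\qquad a_{kl}\ge0, \tag{1.3}$$

where $g^l$ is the projection residual of one constraint at $x^l$. The recursion has *memory* $d$ if $a_{kl}=0$ for $k-l\ge d$. Thus memory measures how long a residual keeps acting. Nesterov's method has unbounded memory in this sense, although it stores few vectors.

Our main result, Theorem 3.3, states that **the worst-case order $N^{-1/2}$ can be improved by (1.3) with memory $d$ if and only if $d\ge n-1$**. The "if" part follows directly from [13]. Our contribution is the "only if" part. It also allows older residuals to keep a small weight, and so covers ordinary inertia with $0\le\theta_k\le\theta<1$ when $n$ is large in terms of $\theta$.

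The closest lower bounds known to us are of a different kind. Oswald [14] gave worst-case examples for successive over-relaxation with a constant parameter. Jeong and Hong [15] proved that the silver rate is sharp for gradient descent with prescribed real step sizes. The oracle bounds in [16, 17] hide information in a space whose dimension grows with $N$. For exact projections, such bounds cannot exclude the order $N^{-1}$, since Nesterov's method attains it. Here nothing is hidden: for each $N$, one explicit problem in $\mathbf R^n$ is hard for all admissible choices of the parameters. It consists of narrow cones over a configuration of the type that is extremal for the no-dimension Helly theorem of Adiprasito et al. [18].

Section 2 collects the tools. Section 3 describes the algorithms and proves the bounds. Section 4 applies them to (1.2) and to other familiar methods, and Section 5 concludes.

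## 2. Preliminaries

We denote by $P_C$ the metric projection onto a closed convex set $C$, and by $S$ the solution set of (1.1). The *residual operators* and the *constraint violation* are

$$G_i=I-P_{C_i}\quad(1\le i\le t),\qquad G_{t+j}=A^*(I-P_{Q_j})A\quad(1\le j\le r),$$

$$D(x)=\max\{\operatorname{dist}(x,C_1),\dots,\operatorname{dist}(x,C_t),\operatorname{dist}(Ax,Q_1),\dots,\operatorname{dist}(Ax,Q_r)\}.$$

Recall that $I-P_C$ is nonexpansive and is the gradient of $\frac12\operatorname{dist}^2(\cdot,C)$.

**Lemma 2.1.** [19] *Let $K$ be a closed convex cone and $g=x-P_Kx$. Then $\langle g,P_Kx\rangle=0$, and $\langle g,w\rangle\le0$ for all $w\in K$. Consequently, $\langle x,w\rangle\le\|P_Kx\|\le\|x\|$ for every unit vector $w\in K$.*

**Lemma 2.2.** (Helly; see [20]) *If every $d+1$ or fewer members of a finite family of convex sets in a real vector space of dimension at most $d$ have a common point, then the whole family has a common point.*

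**Lemma 2.3.** (Discrete Gronwall inequality) *Let $\alpha,b_l,\Delta_l\ge0$, where $l$ ranges over a finite interval of integers. If $\Delta_l\le\alpha+\sum_{h<l}b_h\Delta_h$ for all $l$, then $\sum_lb_l\Delta_l\le\alpha\exp(\sum_lb_l)$.*

*Proof.* When $l$ increases by one, $\alpha+\sum_{h<l}b_h\Delta_h$ is multiplied by at most $1+b_l\le\exp(b_l)$. □

**Lemma 2.4.** [13] *There are an absolute constant $c_0$ and a fixed sequence of positive numbers $h_k$ with the following property. Let $f$ be convex with an $L$-Lipschitz gradient, and let $x^*$ minimize $f$ on a closed convex set $C$. If $y^{k+1}=P_C(y^k-\frac{h_k}{L}\nabla f(y^k))$, then, for $q=2^j-1$ with $j\ge1$,*

$$f(y^q)-f(x^*)\le c_0L\|y^0-x^*\|^2\,q^{-\log_2(1+\sqrt2)}.$$

The constant does not depend on the dimension. The Hilbert space statement follows from the Euclidean one by restricting to the span of $x^*$ and the finitely many iterates and gradients involved.

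## 3. Algorithms and their Convergence Rates

We normalize the problem and the starting point as follows.

(A1) $S\ne\emptyset$, $\|A\|\le1$, and $\operatorname{dist}(x^0,S)\le1$.

**Algorithm 3.1.** For $k=0,1,\dots$, choose $i_k\in\{1,\dots,n\}$ and numbers $a_{k0},\dots,a_{kk}\ge0$. Compute

$$g^k=G_{i_k}x^k,\qquad x^{k+1}=x^k-\sum_{l=0}^ka_{kl}g^l.$$

A *run* is any sequence obtained in this way. We put no restriction on how the choices are made, so they may be adaptive, random, or optimized in advance for the given problem. Steps with $x^{k+1}=x^k$ allow several residuals to be evaluated at one point.

We use two conditions that limit the influence of the past.

(M1) The indices $0,1,2,\dots$ are divided into consecutive intervals, called rounds. On each round, $i_k$ takes at most $d$ values. Moreover, $a_{kl}=0$ unless $k$ and $l$ belong to the same round.

(M2) For every $l$, $\ \sum_{k\ge l+d}a_{kl}\le\eta\sum_{k=l}^{l+d-1}a_{kl}$.

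Memory $d$ is condition (M2) with $\eta=0$.

We now construct the hard problems. Fix $1\le d\le n-2$, and put

$$m=d+1,\qquad \tau=\sqrt{\frac{n-m}{m(n-1)}}\in\Big(0,\frac1{\sqrt2}\Big].$$

Let $\mathbf 1_M\in\mathbf R^n$ be the indicator vector of $M\subset\{1,\dots,n\}$, let $\mathbf 1=(1,\dots,1)$, and let $e=\mathbf 1/\sqrt n$. For $|M|=m$ and $1\le i\le n$, define unit vectors in $e^\perp$ by

$$u_M=\frac{\mathbf 1_M-\frac mn\mathbf 1}{\sqrt{m(n-m)/n}},\qquad \nu_i=\frac{\mathbf 1_{\{i\}}-\frac1n\mathbf 1}{\sqrt{(n-1)/n}}.$$

Direct calculation gives

$$\sum_{i=1}^n\nu_i=0,\qquad \langle u_M,\nu_i\rangle=\tau\quad\text{for } i\in M. \tag{3.1}$$

Let $F_i=\operatorname{conv}\{u_M\mid i\in M\}$, and let $B$ be the closed unit ball of $e^\perp$. For $0<\delta<1$ and $0\le c\le\tau/4$, define the closed convex cones

$$K_i=\{\sigma(e+\delta y)\mid \sigma\ge0,\ y\in(1-c)F_i+cB\},\qquad i=1,\dots,n.$$

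Every $y$ occurring here has $\|y\|\le1$. We denote by $\mathcal P(\delta,c)$ the problem (1.1) with

$$\mathscr H_1=\mathscr H_2=\mathbf R^n,\qquad A=I,\qquad C_i=K_i,\qquad Q_j=K_{t+j},\qquad x^0=e.$$

For this problem, $G_i=I-P_{K_i}$ for all $i$. If $n=3$, $d=1$, and $c=0$, the sets are the three faces of a narrow triangular cone.

**Lemma 3.1.** *Put $\rho=(1-\delta^2)/(1+\delta^2)$. Then:*

(i) *$\langle p,w\rangle\ge\rho\|p\|\|w\|$ for all $p,w\in K_1\cup\dots\cup K_n$;*

(ii) *any $d+1$ of the cones contain a common unit vector;*

(iii) *$D(x)\ge\frac{\tau\delta}{5}\|x\|$ for all $x$. In particular, $S=\{0\}$ and (A1) holds.*

*Proof.* Each nonzero vector in one of the cones makes an angle of at most $\arctan\delta$ with $e$. Since $\cos(2\arctan\delta)=\rho$, we obtain (i). The vector $e+\delta(1-c)u_M$ lies in $K_i$ for every $i\in M$, which gives (ii).

For (iii), put $\mu=\tau\delta/2$, so that $\mu^2\le1/8$. If $y\in(1-c)F_i+cB$, then (3.1) gives $\langle y,\nu_i\rangle\ge(1-c)\tau-c\ge\tau/2$. Hence $\langle p,\mu e-\nu_i\rangle\le0$ for $p\in K_i$, and

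$$\langle x,\mu e-\nu_i\rangle\le\sqrt{1+\mu^2}\,D(x).$$

Averaging over $i$ yields $\mu\langle x,e\rangle\le\sqrt{9/8}\,D(x)$. For $p=P_{K_1}x$, we have $\|p\|\le\sqrt2\langle p,e\rangle\le\sqrt2(\langle x,e\rangle+D(x))$. Therefore

$$\|x\|\le D(x)+\|p\|\le\Big(1+\sqrt2+\frac{3}{2\mu}\Big)D(x)\le\frac{5}{2\mu}D(x).\qquad\square$$

We first treat (M1), for which the constants are moderate.

**Theorem 3.1.** *Let $1\le d\le n-2$. Every run on $\mathcal P(\delta,0)$ that satisfies (M1) obeys*

$$\|x^k\|\ge\frac{1}{\sqrt{1+\delta^2}}\Big(\frac{1-\delta^2}{1+\delta^2}\Big)^k,\qquad k\ge0. \tag{3.2}$$

*In particular, if $N\ge1$ and $\delta^2=1/(4N+1)$, then*

$$\min_{k\le N}D(x^k)\ge\frac{\tau}{21\sqrt N}. \tag{3.3}$$

*Proof.* Put $V(x)=\min_j\|P_{K_j}x\|$. By Lemma 2.1, $V(x)\le\|x\|$ and $V(e)\ge(1+\delta^2)^{-1/2}$. For (3.2), it suffices to prove $V(x^k)\ge\rho^kV(e)$ by induction.

Suppose this is known up to index $k$, and put $\lambda=\rho^kV(e)$. Then $V(x^l)\ge\lambda$ for all $l\le k$. Let $k_0$ be the first index of the round containing $k$. Fix $j$, let $w\in K_j$ be a unit vector to be chosen below, and put

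$$\xi_l=\langle x^l,w\rangle-\rho\lambda.$$

For $l\le k$, the vector $x^l-g^l=P_{K_{i_l}}x^l$ has norm at least $\lambda$. Lemma 3.1 (i) therefore gives $\langle g^l,w\rangle\le\xi_l$. Consequently,

$$\xi_{h+1}\ge\xi_h-\sum_{l=k_0}^ha_{hl}\xi_l,\qquad k_0\le h\le k. \tag{3.4}$$

We compare $\xi_h$ with the following sequence, which does not depend on $w$:

$$\beta_{k_0}=1,\qquad\beta_{h+1}=\beta_h-\sum_{l=k_0}^ha_{hl}\beta_l.$$

We claim that, for $k_0\le h\le k$,

$$\xi_{h+1}\ge\frac{\xi_h}{\beta_h}\,\beta_{h+1}\qquad\text{whenever }\beta_{k_0},\dots,\beta_h>0. \tag{3.5}$$

Indeed, by induction on $h$, the earlier cases of (3.5) give $\xi_l\le(\xi_h/\beta_h)\beta_l$ for $k_0\le l\le h$. Substituting this in (3.4) proves (3.5). There are now two cases.

*Case 1: $\beta_{k_0},\dots,\beta_{k+1}>0$.* Choose $w=P_{K_j}x^{k_0}/\|P_{K_j}x^{k_0}\|$. Then $\xi_{k_0}\ge\lambda-\rho\lambda\ge0$, and (3.5) yields $\xi_{k+1}\ge0$.

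*Case 2: there is a first $h\le k$ with $\beta_{h+1}\le0$.* By Lemma 3.1 (ii), we can choose $w$ in $K_j$ and in all the cones used in this round. Then $\langle g^l,w\rangle\le0$ throughout the round, so $\xi_{k_0}\le\dots\le\xi_{k+1}$. Either $\xi_h\ge0$, or $\xi_h<0$ and (3.5) gives $\xi_{h+1}\ge0$. Thus $\xi_{k+1}\ge0$ again.

In both cases, $\|P_{K_j}x^{k+1}\|\ge\langle x^{k+1},w\rangle\ge\rho\lambda$. As $j$ was arbitrary, the induction is complete.

If $\delta^2=1/(4N+1)$, then $\rho^N=(1+\frac1{2N})^{-N}\ge\exp(-\frac12)$. For $k\le N$, Lemma 3.1 (iii) gives

$$D(x^k)\ge\frac{\tau\exp(-1/2)}{5\sqrt{4N+2}}\ge\frac{\tau}{21\sqrt N}.\qquad\square$$

Under (M2), the method need never start afresh, and a different argument is required. For $x\in\mathbf R^n$, write

$$\hat x=x-\langle x,e\rangle e,\qquad |x|_*=|\langle x,e\rangle|+\delta\|\hat x\|.$$

Then $|\cdot|_*$ is a norm, and

$$|\langle x,e+\delta z\rangle|\le|x|_*\qquad\text{for all } z\in B. \tag{3.6}$$

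The next lemma supplies a linear function that increases along a run as long as the vectors $\hat g^l$ in use lie in a given $d$-dimensional subspace. It does not matter which constraints produce them.

**Lemma 3.2.** *Let $c=\tau/4$, and let $E\subset e^\perp$ be a subspace with $\dim E\le d$. There is $z\in B$ such that $w=e+\delta z$ satisfies*

$$-\langle g,w\rangle\ge\frac{\tau}{12}|g|_*-\delta\operatorname{dist}(\hat g,E)$$

*for every residual $g=x-P_{K_i}x$, where $x\in\mathbf R^n$ and $1\le i\le n$.*

*Proof.* Any $d+1$ of the convex sets $P_E((1-c)F_i)\subset E$ have a common point of the form $(1-c)P_Eu_M$. By Lemma 2.2, there are $z\in E$ and $y_i\in(1-c)F_i$ with $P_Ey_i=z$ for all $i$. In particular, $\|z\|\le1$, $\|y_i-z\|\le1$, and $y_i-z\perp E$.

Let $g=x-P_{K_i}x$ and $\gamma=-\langle g,e+\delta y_i\rangle$. Since $e+\delta(y_i+cB)\subset K_i$, Lemma 2.1 gives $\gamma\ge c\delta\|\hat g\|$. It follows that

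$$|g|_*\le\gamma+2\delta\|\hat g\|\le\frac{3\gamma}{c}=\frac{12\gamma}{\tau}.$$

Finally, $-\langle g,w\rangle=\gamma+\delta\langle\hat g,y_i-z\rangle\ge\gamma-\delta\operatorname{dist}(\hat g,E)$. □

We shall cut a run into segments on which the residuals stay near one such subspace. Passing to the next segment changes the linear function. We choose the cuts so that the increase in Lemma 3.2 pays for these changes.

**Theorem 3.2.** *Let $1\le d\le n-2$ and $\eta_0=\exp(-200/\tau)$. Every run on $\mathcal P(\delta,\tau/4)$ that satisfies (M2) with $\eta\le\eta_0$ obeys*

$$\|x^N\|\ge\frac12\quad\text{and}\quad D(x^N)\ge\frac{\tau\delta}{10}\qquad\text{whenever }(N+1)\delta^2\le\eta_0.$$

*Proof.* We may assume $N\ge1$. Only pairs $(k,l)$ with $0\le l\le k<N$ are considered. Call such a pair *recent* if $k-l<d$, and *old* otherwise. Put

$$b_l=\sum_{k:\,(k,l)\text{ recent}}a_{kl},\qquad U=\sum_{l<N}b_l|g^l|_*,\qquad \varepsilon=\delta^2(1+2U).$$

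By (M2),

$$\sum_{(k,l)\text{ old}}a_{kl}|g^l|_*\le\eta_0U. \tag{3.7}$$

Hence $|x^l|_*\le1+2U$ for $l\le N$. Write $x^l-g^l=\sigma(e+\delta y)$ with $\sigma\ge0$ and $y\in B$. Lemma 2.1 and (3.6) give

$$\sigma^2\le\|x^l-g^l\|^2=\langle x^l,x^l-g^l\rangle\le\sigma|x^l|_*.$$

Thus $\sigma\le1+2U$, and

$$\delta\|\hat x^l-\hat g^l\|\le\varepsilon,\qquad l<N. \tag{3.8}$$

*Step 1: choice of the segments.* Let $T=48/\tau$ and $\Lambda=\exp(4T)$. Starting from $0$, divide $\{0,\dots,N-1\}$ into consecutive intervals, ending each interval as soon as the sum of $b_l$ over it is at least $T$. This gives intervals $I_1,\dots,I_s$, where $0\le s\le N$, and a possibly empty remainder on which the sum is less than $T$.

Mark one index $l_j$ in each $I_j$. If the last index $l$ of $I_j$ has $b_l\ge T$, mark that index. Otherwise, mark an index that minimizes $\|\hat g^l\|$ on $I_j$. In both cases, $T\delta\|\hat g^{l_j}\|\le\sum_{l\in I_j}b_l|g^l|_*$, so

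$$\sum_{j=1}^s\delta\|\hat g^{l_j}\|\le\frac UT. \tag{3.9}$$

Also, in both cases, the sum of $b_l$ over the unmarked indices of $I_j$ is less than $2T$. With $l_0=0$ and $l_{s+1}=N$, we obtain

$$\sum_{l_j<l<l_{j+1}}b_l\le4T,\qquad 0\le j\le s. \tag{3.10}$$

The $j$-th segment consists of the steps $k$ with $l_j\le k<l_{j+1}$. The segment with $j=0$ may be empty.

*Step 2: the estimate on one segment.* Let $U_j$ and $R_j$ be the sums of $a_{kl}|g^l|_*$ over the recent and the old pairs, respectively, with $k$ in the $j$-th segment. By the definition of $U$ and (3.7),

$$\sum_{j=0}^sU_j=U,\qquad\sum_{j=0}^sR_j\le\eta_0U. \tag{3.11}$$

Fix $j$, and put

$$E_j=\operatorname{span}\{\hat g^l\mid l\ge0,\ l_j-d<l\le l_j\},\qquad \Delta_l=\delta\operatorname{dist}(\hat g^l,E_j).$$

Then $\dim E_j\le d$. If $(k,l)$ is recent and $l\le l_j\le k$, then $\Delta_l=0$. For $l_j<l<l_{j+1}$, we have

$$\hat g^l=\hat g^{l_j}+(\hat x^{l_j}-\hat g^{l_j})+(\hat g^l-\hat x^l)-\sum_{k=l_j}^{l-1}\sum_{h\le k}a_{kh}\hat g^h.$$

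Taking distances to $E_j$, separating old from recent pairs, and using (3.8), we find

$$\Delta_l\le2\varepsilon+R_j+\sum_{l_j<h<l}b_h\Delta_h.$$

Lemma 2.3 and (3.10) now give

$$\sum_{l_j<l<l_{j+1}}b_l\Delta_l\le\Lambda(2\varepsilon+R_j).$$

Let $w^j=e+\delta z^j$ be the vector given by Lemma 3.2 for $E_j$. We apply that lemma to the recent pairs of the segment and (3.6) to the old pairs. The result is

$$\langle x^{l_{j+1}}-x^{l_j},w^j\rangle\ge\frac{\tau}{12}U_j-\Lambda(2\varepsilon+R_j)-R_j. \tag{3.12}$$

*Step 3: summation.* For $1\le j\le s$, inequality (3.8) yields

$$\langle x^{l_j},w^j-w^{j-1}\rangle\ge-2\delta\|\hat x^{l_j}\|\ge-2\delta\|\hat g^{l_j}\|-2\varepsilon. \tag{3.13}$$

The left sides of (3.12) and (3.13), summed over $j$, add up to $\langle x^N,w^s\rangle-\langle x^0,w^0\rangle$, and $\langle x^0,w^0\rangle=1$. By (3.9) and (3.11),

$$\langle x^N,w^s\rangle\ge1+\Big(\frac\tau{12}-\frac2T-2\Lambda\eta_0\Big)U-4\Lambda(N+1)\varepsilon.$$

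Since $(N+1)\varepsilon\le\eta_0(1+2U)$, it follows that

$$\langle x^N,w^s\rangle\ge1-4\Lambda\eta_0+\Big(\frac{\tau}{24}-10\Lambda\eta_0\Big)U.$$

Now $\Lambda\eta_0=\exp(-8/\tau)\le24(\tau/8)^4\le\tau/240$. The coefficient of $U$ is therefore nonnegative, and $\langle x^N,w^s\rangle\ge1-\tau/60$. As $\|w^s\|\le\sqrt2$, we conclude that $\|x^N\|\ge1/2$. Lemma 3.1 (iii) gives the bound on $D(x^N)$. □

To state the main result, fix $t$ and $r$, and define

$$\mathcal E_N(d)=\sup_{\text{problems}}\ \inf_{\text{runs with memory }d}\ \min_{k\le N}D(x^k).$$

The supremum is over all problems (1.1) and starting points satisfying (A1). The run is chosen after the problem, so a lower bound for $\mathcal E_N(d)$ applies to every rule for selecting the parameters.

**Theorem 3.3.** *Let $n=t+r\ge2$, $d\ge1$, and $N\ge n$.*

(i) *If $d\le n-2$, then*

$$\frac{\tau}{10}\sqrt{\frac{\eta_0}{N+1}}\le\mathcal E_N(d)\le n\sqrt{\frac2N}.$$

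*The lower bound already holds in $\mathbf R^n$, and the upper bound holds for the plain cyclic method.*

(ii) *If $d\ge n-1$, then, with $C(n)$ depending only on $n$,*

$$\mathcal E_N(d)\le C(n)\,N^{-\frac12\log_2(1+\sqrt2)}.$$

*This bound holds with indices and coefficients that do not depend on the problem.*

*Consequently, $\mathcal E_N(d)=o(N^{-1/2})$ if and only if $d\ge n-1$.*

*Proof.* (i) For the lower bound, take $\delta^2=\eta_0/(N+1)$ and apply Theorem 3.2 to each $k\le N$.

For the upper bound, let $i_k$ be cyclic and $x^{k+1}=x^k-g^k$. Let $\varphi_k$ be the distance in the definition of $D(x^k)$ that corresponds to constraint $i_k$. For $x^*=P_Sx^0$, the projection inequality and $\|A\|\le1$ give $\langle g^k,x^k-x^*\rangle\ge\varphi_k^2$ and $\|g^k\|\le\varphi_k$. Hence

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\varphi_k^2.$$

On one of the first $\lfloor N/n\rfloor$ cycles, we therefore have $\sum\varphi_k^2\le2n/N$. All the distances defining $D$ are 1-Lipschitz. So, at the first point $x$ of this cycle, $D(x)\le\sum\varphi_k\le n\sqrt{2/N}$.

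(ii) Let

$$f(x)=\frac12\sum_{i=2}^t\operatorname{dist}^2(x,C_i)+\frac12\sum_{j=1}^r\operatorname{dist}^2(Ax,Q_j).$$

Its gradient $G_2+\dots+G_n$ is $(n-1)$-Lipschitz. One iteration of Lemma 2.4 with $C=C_1$ consists of $n$ steps of Algorithm 3.1 with memory $n-1$. Namely, we evaluate $G_2,\dots,G_n$ at the same point and move only after the last evaluation. We then evaluate $G_1$ and subtract it with coefficient one.

Let $q$ be the largest number of the form $2^j-1$ with $nq\le N$. Then $q\ge N/(3n)$. Since $x^{nq}\in C_1$,

$$D(x^{nq})^2\le2f(x^{nq})\le2c_0(n-1)\,q^{-\log_2(1+\sqrt2)}.\qquad\square$$

The hard problem in (i) depends on $N$. In infinite dimensions, a single problem works for all $N$, at the cost of a logarithm.

**Corollary 3.1.** *Let $1\le d\le n-2$. There are a problem in $\ell^2$ with a starting point satisfying (A1), and a constant $c_1=c_1(n,d)>0$, such that every run satisfying (M2) with $\eta\le\eta_0$ obeys*

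$$D(x^k)\ge\frac{c_1}{\sqrt k\,\log(k+1)}\qquad\text{for all }k\ge1.$$

*Proof.* Take the Hilbert direct sum of the problems $\mathcal P(\delta_j,\tau/4)$, where $\delta_j^2=2^{-j}\eta_0$ for $j\ge1$, and start at $x^0=(e/(2j))_{j\ge1}$. Then $S=\{0\}$ and $\|x^0\|<1$. The projections act componentwise and are positively homogeneous. Thus the $j$-th component of a run, multiplied by $2j$, is a run on $\mathcal P(\delta_j,\tau/4)$ with the same coefficients. For $j=\lceil\log_2(k+1)\rceil$, Theorem 3.2 gives $D(x^k)\ge\tau\delta_j/(20j)$, and $\delta_j^2\ge\eta_0/(2k+2)$. □

## 4. Examples

We now apply the theorems to three families of methods.

**Example 4.1.** (The algorithm of Zhang and Li.) Let $t\ge3$ and $N\ge1$. Take the cones of Theorem 3.1 with $2t$ in place of $n$, with $d=4$, and with $\delta^2=1/(8N+1)$. Then $\tau\ge1/5$. In $\mathbf R^{2t}$, define

$$c_i(x)=\operatorname{dist}^2(x,K_{2i-1})+\operatorname{dist}^2(x,K_{2i}),\qquad C_i=\{c_i\le0\},\qquad i=1,\dots,t.$$

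Let $A=I$, and let each $Q_j$ be the whole space, defined by the constant function $-1$. The functions $c_i$ are convex and have Lipschitz gradients, so the assumptions of [9] on the problem hold.

Run (1.2) from $x^0=e$ with arbitrary $\theta_k\ge0$. Here $f_k=0$. The projection onto $C_i^k$ subtracts a nonnegative multiple of $\nabla c_i(x^k)$, which is twice the sum of two residuals at $x^k$. An even iteration and the following odd iteration therefore form a round of four steps of Algorithm 3.1. Applying (3.3) with $2N$ steps gives

$$\max_{1\le i\le t}\operatorname{dist}(x^k,C_i)\ge\frac{1}{150\sqrt N}\quad\text{and}\quad\max_{1\le i\le t}c_i(x^k)\ge\frac1{150^2N}\qquad(k\le N).$$

The same bounds hold for any order of the sets. In contrast, $N$ iterations of Nesterov's method reduce $\sum_ic_i$ to $O(t/N^2)$, using only the gradients $\nabla c_i$.

**Example 4.2.** (Relaxation combined with inertia.) Let $x^{-1}=x^0$, and consider

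$$\omega^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=\omega^k-\lambda_kG_{i_k}\omega^k,$$

with arbitrary indices $i_k$ and arbitrary $\lambda_k,\theta_k\ge0$. Put $g^l=G_{i_l}\omega^l$. Then $x^{k+1}-x^k=-\sum_{l\le k}\lambda_l\theta_{l+1}\cdots\theta_k\,g^l$. Hence $\{\omega^k\}$ is a run of Algorithm 3.1 with

$$a_{ll}=\lambda_l(1+\theta_{l+1}),\qquad a_{kl}=\lambda_l\theta_{l+1}\cdots\theta_{k+1}\quad(k>l).$$

The bounds below also hold for $x^k$, because $\omega^k$ becomes $x^k$ when $\theta_k$ is replaced by zero.

(a) Suppose that $\theta_k=0$ whenever $k$ is a multiple of a fixed $p\ge2$. Then (M1) holds with $d=p-1$ and the rounds $\{jp,\dots,jp+p-2\}$ and $\{jp+p-1\}$. Thus (3.2) and (3.3) apply whenever $n\ge p+1$. For $p=2$, this covers pure relaxation and alternated inertia. In particular, for each $N$, three polyhedral cones in $\mathbf R^3$ force

$$\min_{k\le N}D(x^k)\ge\frac1{42\sqrt N}$$

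for all such parameters and all orders of the sets.

(b) Suppose instead that $\theta_k\le\theta<1$ for all $k$. Then (M2) holds for every $d$, with $\eta=\theta^{d+1}/(1-\theta)$. Choose $d$ so large that

$$\frac{\theta^{d+1}}{1-\theta}\le\exp\big(-200\sqrt{2d+2}\big).$$

If $n\ge2d+2$, then $\tau^2\ge1/(2d+2)$, so $\eta\le\eta_0$. By Theorem 3.2, the worst-case order $N^{-1/2}$ cannot be improved for such $n$, however large the $\lambda_k$ are.

**Example 4.3.** (Extrapolated blocks and minibatches.) Consider

$$x^{k+1}=x^k-\sum_{i\in J_k}h_{ki}G_ix^k,\qquad h_{ki}\ge0.$$

This includes the extrapolated block iterations of [5] with exact projections. Each iteration is a round. If $|J_k|\le n-2$ for all $k$, then Theorem 3.1 applies for any blocks, weights, and extrapolation factors.

Pairing the cones gives a consequence for smooth optimization. Let $q\ge2$, $n=2q$, $d=2q-2$, and $c=0$, and put

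$$f_i=\tfrac14\big(\operatorname{dist}^2(\cdot,K_{2i-1})+\operatorname{dist}^2(\cdot,K_{2i})\big),\qquad i=1,\dots,q.$$

These convex functions have 1-Lipschitz gradients and the common minimizer $0$. A gradient step with nonnegative step size on a batch of at most $q-1$ of them is a round with at most $d$ residuals. Taking $\delta^2=1/(4dN+1)$ and using (3.3), we find that the first $N$ minibatch iterates from $e$ satisfy

$$\sum_{i=1}^qf_i(x^k)\ge\frac14D(x^k)^2\ge\frac{\tau^2}{1764\,dN}.$$

Thus the acceleration by step sizes in [12] is lost, in the worst case, if even one summand is left out of every batch.

## 5. Conclusion

For the MSSFP with $n$ constraints, methods that combine the last $d$ residuals with nonnegative coefficients can improve on the worst-case order $N^{-1/2}$ exactly when $d\ge n-1$. Below this threshold, even full knowledge of the problem does not help. When the sets are used one at a time, nonnegative alternated inertia can therefore improve the order for two sets but not for three or more.

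These are worst-case statements, and they are consistent with the savings observed in [9]. The constant $\eta_0$ is very small and has not been optimized. Our proofs do not cover negative coefficients or residuals evaluated away from the run, such as those of an active extragradient predictor. We have also not determined the best order for $d\ge n-1$.
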